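# WHAT A CONFOUNDED DATASET IS WORTH: MINIMAX REGRET OF HYBRID RL FOR TABULAR DYNAMIC TREATMENT REGIMES

Claude

*Autonomous unpublished manuscript*

## Abstract

In hybrid reinforcement learning, a learner consults offline records before experimenting online. Several algorithms for dynamic treatment regimes (DTRs) use confounded records in this way, but their guarantees do not say how much a given set of records can help. We answer this question for tabular DTRs with a fixed number of stages and a binary outcome. The results hold for every full-support observational law $P$ whose conditional treatment and outcome probabilities are bounded away from zero, and the confounder may persist across stages. Under unrestricted confounding, knowing $P$ improves the minimax regret by at most a constant factor. Under the marginal sensitivity model, with $\Gamma$ in a bounded range, the minimax regret over $T$ episodes has order $\sum_h\min\{\sqrt{TP(h)},\,TP(h)\log\Gamma\}$. The sum runs over the histories at which $P$ leaves the optimal treatment undecided. The upper and lower bounds match up to an arbitrarily small relative change in $\log\Gamma$ and constants independent of the covariate spaces. A local minimax version holds for finite offline samples that visit every history logarithmically often, up to a logarithmic factor in the sample size.

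## 1 Introduction

A dynamic treatment regime chooses each treatment from the covariates and treatments recorded so far. Experiments that compare regimes are costly. Observational records are plentiful, but the clinicians who produced them may have acted on information that was never recorded.

Zhang & Bareinboim (2019; 2020) proposed turning such records into causal bounds that restrict an optimistic online learner. Anonymous (2026) asked how the *degree* of confounding affects this approach. That paper measures confounding by a sensitivity parameter $\Gamma$ and proves regret upper bounds that improve as $\Gamma$ decreases. Each bound is essentially the smaller of an online rate and $T$ times the largest widths of the causal bounds. This leaves the underlying question open: given the observational law and $\Gamma$, what is the smallest regret that can be guaranteed?

The obstacle is that one confounder can act at every stage. The compatible environments therefore do not form a product over histories. Casting doubt on one decision may use up the confounding needed to cast doubt on another. It may also make an earlier treatment suboptimal, so that the doubtful decision is never reached. We show that, for a fixed number of stages, these interactions cost only a constant factor once $\Gamma$ is slightly enlarged.

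We consider tabular DTRs with a binary outcome, under the overlap condition of Assumption 1. Our contributions are as follows.

(i) Under unrestricted confounding, an algorithm that ignores the records is minimax optimal up to a constant, for every such observational law and every $T$ (Theorem 1).

(ii) Under bounded confounding, we determine the minimax regret for every such law and every $T$, up to constants and an arbitrarily small relative change in $\log\Gamma$ (Theorem 2). Even the sharpest separate intervals for the transition probabilities and mean outcomes do not yield this guarantee (Proposition 2). With the same change in $\log\Gamma$, the records save at most an additive $O(\log^2T)$ as $T\to\infty$, given the baseline covariate law (Theorem 3).

(iii) For a finite offline sample that visits every history logarithmically often, we prove a local minimax version, up to a logarithmic factor in the sample size. It includes unconfounded data (Theorem 4).

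**Table 1:** Tabular guarantees for a fixed number of stages. The first two rows omit logarithms. Here $m$ is the number of complete covariate–treatment sequences, and $\|\mathbf C\|_1$ and $W_k$ are widths of causal bounds. The quantities $M$ and $\Psi_T$ are defined in Theorem 1 and Equation 2.

| Result | Confounding | Offline input | Regret | Lower bound for the given law |
|---|---|---|---|---|
| Zhang & Bareinboim (2019) | unrestricted | exact bounds | $\sqrt T+\min\{\sqrt{mT},\Vert\mathbf C\Vert_1T\}$ | no |
| Anonymous (2026), one-hot features | any $\Gamma$ | $N$ samples | $\sqrt T+\min\{m^{3/2}\sqrt T,T\sum_kW_k\}$ | no |
| Theorem 1 | unrestricted | $P$ | $\sum_{s_1}\min\{TP(s_1),\sqrt{MTP(s_1)}\}$ | yes |
| Theorem 2 | bounded | $P$ | $\Psi_T(\Gamma,\infty)$ | yes, with slack in $\Gamma$ |
| Theorem 4 | bounded or none | $N$ samples | $\Psi_T(\Gamma,N)$ | local, with slack in $\Gamma$ and $N$ |

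### 1.1 Related Works

The closest works are Zhang & Bareinboim (2019; 2020) and Anonymous (2026). We use their online protocol and the sensitivity model of the last paper. They give no lower bound for a learner that knows the observational law. Anonymous (2026) also treats linear function approximation, which we do not.

For a single stage, Gong et al. (2023) prune actions using causal bounds and prove matching regret bounds. Cheung & Lyu (2024) give nearly matching bounds for bandits with offline data of bounded bias. For several stages, Tan (2023) obtains sharp bounds on the mean outcome of a treatment strategy by convex optimization. Bruns-Smith & Zhou (2023) and Alvarez & Ferrando (2026) restrict the temporal structure of the confounding so that local uncertainty sets can be combined. We impose no such restriction. Our main new ingredient, Proposition 1, takes its place.

The online routine uses the square-root regularizer of Audibert & Bubeck (2009), in a weighted tree form related to Fiegel et al. (2023). The testing argument is that of Assouad (1983). We describe causal models through splittings of posteriors, a device familiar from Kamenica & Gentzkow (2011). Theorem 3 is a minimax counterpart of the Bayesian observation that experiments eventually swamp data of uncertain bias (Gerber et al., 2004).

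**Preliminaries.** Fix the number of stages $K$, an overlap constant $\nu>0$, a bound $\Gamma_{\max}<\infty$ and a slack $\lambda\in(0,1)$. The positive constants $c,C$, and those in $O(\cdot)$, depend only on these four numbers and may change from line to line. We write $\varepsilon=\log\Gamma$.

## 2 Problem Formulation

### 2.1 Dynamic Treatment Regimes

A trajectory is $(S_1,A_1,\dots,S_K,A_K,Y)$. The spaces $\mathcal S_k$ and $\mathcal A_k$ are finite, $|\mathcal A_k|\ge2$, and $S_{K+1}=Y\in\{0,1\}$.

A *history* at stage $k\le K$ is $h=(s_1,a_1,\dots,s_k)$. A *pair* is $d=(h,a)$, and its children are the sequences $ds$. Pairs at stage $K$ are *terminal*. Histories and complete trajectories are called *nodes*. A sequence is *below* each of its prefixes, including itself.

An *environment* $q$ consists of a law for $S_1$ and kernels $q(s\mid d)$. For terminal $d$, we call $q(1\mid d)$ a *terminal mean*. Let $q(h)$ be the product of the initial probability and the kernels along a node $h$, and put $q(h,a)=q(h)$. We write $Q_q,V_q$ for the optimal value functions. We write $V_q^{\boldsymbol\pi}$ for the expected outcome of a policy $\boldsymbol\pi$, and $V_q^*$ for its maximum.

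In episode $t$ the learner chooses a policy $\boldsymbol\pi_t$ and observes one trajectory. Its regret is
$$\mathrm{Reg}_T(q)=\mathbb E\sum_{t=1}^T\big(V_q^*-V_q^{\boldsymbol\pi_t}\big).$$

### 2.2 Sensitivity Model

A *causal model* has a latent variable $U$ taking any finite number of values. The covariates, the outcome and the behavior policy $\pi(a\mid h,U)$ may all depend on $U$ and on the observed past. Running the behavior policy gives the observational law $P$. Intervening on all treatments gives the environment $q$.

For a prefix $w$, let $P(w)$ be its observational probability. Put $\pi(a\mid h)=P(a\mid h)$. Let $p$ be the environment with initial law $P(s_1)$ and kernels $p(s\mid d)=P(s\mid d)$. It is the true environment when there is no confounding.

**Assumption 1.** The law $P$ has full support, $\pi(a\mid h)\ge\nu$ for all pairs, and $\nu\le p(1\mid d)\le1-\nu$ for all terminal pairs.

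This implies $|\mathcal A_k|\le1/\nu$. Covariate probabilities may be arbitrarily small. Write $P_{\min}=\min_hP(h)$, the minimum over histories.

**Definition 1** (Compatible environments). The set $\mathcal Q_P(\Gamma)$ consists of the environments of all causal models that have observational law $P$ and satisfy
$$|\operatorname{logit}\pi(a\mid h,u)-\operatorname{logit}\pi(a\mid h)|\le\log\Gamma\qquad\text{for all }h,a,u.\tag{1}$$
For $\Gamma=\infty$, Equation 1 is dropped.

Equation 1 is the sequential form of the marginal sensitivity model (Tan, 2006) used by Anonymous (2026). The minimax regret of a learner that knows $P$ and $\Gamma$ is
$$R_T(P,\Gamma)=\inf_{\text{algorithms}}\ \sup_{q\in\mathcal Q_P(\Gamma)}\mathrm{Reg}_T(q).$$

## 3 Offline-Online Learning under Unrestricted Confounding

We begin with $\Gamma=\infty$. The proof of the following result is in Appendix B.

**Theorem 1.** *Let Assumption 1 hold. Put $M=\prod_{k=2}^K|\mathcal S_k|$ and*
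$$B_T=\sum_{s_1}\min\big\{TP(s_1),\sqrt{MTP(s_1)}\big\}.$$
*Then $R_T(P,\infty)\ge cB_T$ for every $T$. An algorithm that uses no offline information has regret at most $CB_T$ in every environment with initial law $P(s_1)$. The constants depend only on $K$ and $\nu$.*

**Remark 1.** The adversary does not choose $P$: the theorem applies to whichever law was observed. Arbitrarily confounded records can help in particular environments, but they cannot improve the order of the regret that the learner is able to guarantee.

## 4 Offline-Online Learning under Bounded Confounding

We now let $1\le\Gamma\le\Gamma_{\max}$. The definitions below include a sample size $N$, which is needed in Section 5. Exact knowledge of $P$ corresponds to $N=\infty$.

### 4.1 Undecided Histories

A *menu* is a set of pairs with two properties. It contains every pair preceding one of its pairs. It also offers at least one treatment at each initial history and at each history that is a child of one of its pairs. A history is *branching* if the menu offers at least two treatments there.

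Let $\mathcal T(q)$ be the menu of pairs along which every treatment, including the last, is optimal in $q$.

**Definition 2** (Undecided histories). Put $r(h)=(NP(h))^{-1/2}$. Let $\mathcal Q_P(\Gamma,N)$ be the set of environments obtained from a member of $\mathcal Q_P(\Gamma)$ by shifting each terminal mean at $(h,a)$ by at most $r(h)$. Define
$$\mathcal T(\Gamma,N)=\bigcup_{q\in\mathcal Q_P(\Gamma,N)}\mathcal T(q).$$
The branching histories of this menu are *undecided*, and $\mathcal H(\Gamma,N)$ is the set of them.

Our complexity measure is
$$\Psi_T(\Gamma,N)=\sum_{h\in\mathcal H(\Gamma,N)}\phi(h),\qquad \phi(h)=\min\Big\{\sqrt{TP(h)},\ TP(h)\log\Gamma+T\sqrt{P(h)/N}\Big\}.\tag{2}$$
The first argument of the minimum is the cost of settling the decision online. The second is the cost of trusting the records.

Different histories may be undecided because of different environments. A lower bound needs many of them to be difficult at once.

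**Definition 3** (Tie set). A *tie set of $q$ at $g$* is a set $F$ of histories below $g$ such that:

- no member of $F$ is below another;
- each member has at least two optimal treatments;
- one deterministic policy, optimal at every history, plays the treatments leading from $g$ to every member.

A *tie set of $q$* is a union of one such set for each initial history.

**Proposition 1** (Simultaneous ties). *Let Assumption 1 hold and $NP_{\min}\ge C$, with $N=\infty$ allowed. Some $q\in\mathcal Q_P(\Gamma^{1+\lambda},N/(1+\lambda)^2)$ has a tie set $F$ with*
$$\sum_{h\in F}\phi(h)\ge c\,\Psi_T(\Gamma,N).$$

The proof, in Appendices C.1 and C.2, grafts subtrees from different causal models into one model with the same observational law.

### 4.2 Learning Algorithm and Theoretical Analysis

For a policy, let $x(d)$ be the product of its probabilities for the treatments along $d$. The vectors $x$ of the policies within a menu form a polytope.

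> **Algorithm 1** Offline-online learning on a menu
>
> **Require:** a menu $\mathcal T$, frequencies $\widehat P$, kernels $\tilde p$, and $\Gamma,N,T$.
>
> 1. Compute the optimal Q-function $\tilde Q$ of $\tilde p$ among policies in $\mathcal T$.
> 2. Call $h$ *rare* if $\varepsilon\widehat P(h)^{1/2}+N^{-1/2}\le T^{-1/2}$. At each rare history, keep only one treatment maximizing $\tilde Q$.
> 3. Let $\mathcal C$ be the set of pairs at the branching histories of the remaining menu. Put $w(h,a)=(T\widehat P(h))^{1/2}$.
> 4. In episode $t$, play a policy in the remaining menu whose vector $x_t$ minimizes
> $$\sum_{d\in\mathcal C}\Big[x(d)\sum_{i<t}\hat\ell_i(d)-2w(d)\sqrt{x(d)}\Big].$$
> 5. Put $\hat\ell_t(d)=(1-Y_t)/x_t(d)$ if $d$ is the last pair of $\mathcal C$ visited in the episode, and $\hat\ell_t(d)=0$ otherwise.

**Theorem 2.** *Let Assumption 1 hold. For all $1\le\Gamma\le\Gamma_{\max}$ and $T\ge1$,*
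$$c\,\Psi_T(\Gamma^{1-\lambda},\infty)\ \le\ R_T(P,\Gamma)\ \le\ C\,\Psi_T(\Gamma,\infty).$$
*Algorithm 1 attains the upper bound with $\mathcal T=\mathcal T(\Gamma,\infty)$, $\widehat P=P$, $\tilde p=p$ and $N=\infty$.*

The proof is in Appendix C.3.

**Remark 2.** The degree of confounding has two effects. It determines which histories are undecided, and it sets the frequency $1/(T\log^2\Gamma)$ below which a history is not worth experimenting on. Let $\Gamma^*$ be the infimum of the $\Gamma$ for which some history is undecided. Then $R_T=0$ for $\Gamma<\Gamma^*$, while $R_T$ grows as $\sqrt T$ for $\Gamma>\Gamma^*$.

Some slack is necessary for Equation 2. A treatment can be optimal in every compatible environment and tie with another in one of them, in which case $R_T=0<\Psi_T$ is possible. The set $\mathcal H(\Gamma,\infty)$ changes at only finitely many values of $\Gamma$.

Earlier algorithms reduce the records to separate intervals. The next result shows that this can lose the entire benefit, even when the intervals are sharp.

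**Proposition 2.** *Let $\Gamma>1$ be sufficiently close to $1$. For every $m$, there is a two-stage law $P$ with $|\mathcal S_2|=m$ that satisfies Assumption 1 with $\nu=1/4$ and has $R_T(P,\Gamma)=0$. Yet the class of environments whose kernel entries each lie in their range over $\mathcal Q_P(\Gamma)$ has minimax regret at least $c\min\{T\log\Gamma,\sqrt{mT}\}$, with $c$ absolute.*

For fixed $P$, the saving disappears from the leading term as $T$ grows. The following comparison loses no multiplicative constant.

**Theorem 3.** *There is an online algorithm, given only $T$ and the law of $S_1$, with the following property. For every $P$ satisfying Assumption 1, every $\Gamma\in(1,\infty)$ and all $T\ge T_0(P,\Gamma,\lambda)$,*
$$\sup_{q\in\mathcal Q_P(\Gamma)}\mathrm{Reg}_T(q)\le R_T(P,\Gamma^{1+\lambda})+\log^2T+3.$$

Both results are proved in Appendix C.4.

## 5 Offline-Online Learning from a Finite Sample

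The learner now receives $\Gamma$ and $N$ independent trajectories from an unknown law $P$. Let $\mathcal W$ be the set of all prefixes of trajectories, and put $L=\log(2|\mathcal W|T)$.

Split the sample into halves, and let $\widehat P$ be the empirical law of the first half. Define
$$\mathcal P=\Big\{P'\text{ of full support}:\ \max_{w\in\mathcal W}\big|P'(w)^{1/2}-\widehat P(w)^{1/2}\big|\le\sqrt{3L/N}\Big\},$$
$$\widehat{\mathcal T}=\bigcup_{P'\in\mathcal P}\ \bigcup_{q\in\mathcal Q_{P'}(\Gamma)}\mathcal T(q).\tag{3}$$
Let $\tilde p(\cdot\mid d)$ be the empirical law of the first $m_d=\lfloor N\widehat P(d)/8\rfloor$ transitions from $d$ in the second half. Run Algorithm 1 with $\widehat{\mathcal T},\widehat P,\tilde p$. If some $m_d$ is zero or too few transitions are available, play any policy.

**Theorem 4.** *Let Assumption 1 hold, $1\le\Gamma\le\Gamma_{\max}$, and $NP_{\min}\ge CL$.*

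*(a) For every $q\in\mathcal Q_P(\Gamma)$, the procedure above satisfies*
$$\mathrm{Reg}_T(q)\le C\,\Psi_T\big(\Gamma^{1+\lambda},cN/L\big)+2.$$

*(b) For every algorithm, even one that is told $P$, there are a law $P'$ and an environment $q\in\mathcal Q_{P'}(\Gamma)$ such that, with $N$ offline trajectories from $P'$,*
$$\mathrm{Reg}_T(q)\ge c\,\Psi_T(\Gamma^{1-\lambda},N).$$
*The law $P'$ differs from $P$ only in its terminal means, by at most $2r(h)$ at $(h,a)$.*

The proof is in Appendix D.

**Remark 3.** Since $\sum_hP(h)=K$, the Cauchy–Schwarz inequality gives
$$\Psi_T(\Gamma,N)\le\min\Big\{\sqrt{K|\mathcal H|T},\ KT\log\Gamma+T\sqrt{K|\mathcal H|/N}\Big\},$$
where $\mathcal H=\mathcal H(\Gamma,N)$ counts only undecided histories. The same algorithm and formula cover $\Gamma=1$, which Anonymous (2026) treats with a separate pooled algorithm.

**Remark 4.** The constants can grow rapidly with $K$, so the results concern few stages and possibly very large covariate spaces. Each online step is a convex program, but we do not claim that the menu can be computed in polynomial time.

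## References

A. Alvarez and S. E. Ferrando. Sharp causal bounds for dynamic treatment regimes. arXiv:2609.06397, 2026.

Anonymous. Hybrid RL for optimal dynamic treatment regimes: Impact of unmeasured confounding. Submitted to ICLR 2027, 2026.

P. Assouad. Deux remarques sur l'estimation. *Comptes Rendus de l'Académie des Sciences*, 296, 1983.

J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. In *COLT*, 2009.

D. Bruns-Smith and A. Zhou. Robust fitted-Q-evaluation and iteration under sequentially exogenous unobserved confounders. Preprint, 2023.

W. C. Cheung and L. Lyu. Online bandits with (biased) offline data: Adaptive learning under distribution mismatch. arXiv:2405.02594, 2024.

C. Fiegel, P. Ménard, T. Kozuno, R. Munos, V. Perchet, and M. Valko. Adapting to game trees in zero-sum imperfect information games. In *ICML*, 2023.

A. S. Gerber, D. P. Green, and E. H. Kaplan. The illusion of learning from observational research. In *Problems and Methods in the Study of Politics*. Cambridge University Press, 2004.

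X. Gong, W. You, and J. Zhang. Efficient transfer learning via causal bounds. arXiv:2308.03572, 2023.

E. Kamenica and M. Gentzkow. Bayesian persuasion. *American Economic Review*, 101(6), 2011.

T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

Z. Tan. A distributional approach for causal inference using propensity scores. *Journal of the American Statistical Association*, 101(476), 2006.

Z. Tan. Sensitivity models and bounds under sequential unmeasured confounding in longitudinal studies. arXiv:2308.15725, 2023.

J. Zhang and E. Bareinboim. Near-optimal reinforcement learning in dynamic treatment regimes. In *NeurIPS*, 2019.

J. Zhang and E. Bareinboim. Designing optimal dynamic treatment regimes: A causal reinforcement learning approach. In *ICML*, 2020.

## A Auxiliary Results

**Lemma 1.** *Let $F$ be a tie set of $q$. For each $h\in F$, fix an optimal treatment $a_h$ and a number $\delta_h\ge0$. For $\sigma\in\{\pm1\}^F$, form $q^\sigma$ by adding $\sigma_h\delta_h$ to every terminal mean below $(h,a_h)$. Suppose that flipping any one sign changes the law of the learner's data by at most $1/2$ in total variation. Then*
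$$\max_\sigma\mathrm{Reg}_T(q^\sigma)\ge\frac T4\sum_{h\in F}q(h)\delta_h.$$

*Proof.* For any policy,
$$V^{\boldsymbol\pi}_{q^\sigma}=V^{\boldsymbol\pi}_q+\sum_{h\in F}q(h)\delta_h\sigma_hx(h,a_h).$$
Some optimal policy of $q$ leads to all of $F$ and plays $a_h$ exactly when $\sigma_h=1$. The regret in episode $t$ is therefore at least
$$\sum_{h\in F}q(h)\delta_h\big[\mathbf 1\{\sigma_h=1\}-\sigma_hx_t(h,a_h)\big].$$
For uniform $\sigma$, the hypothesis gives $\mathbb E[\sigma_hx_t(h,a_h)]\le1/4$. Sum over $t$. ∎

We verify the hypothesis through Pinsker's inequality. If all perturbed means lie in $[c,1-c]$, the chain rule shows that the online episodes contribute at most
$$CTq(h)\delta_h^2\tag{4}$$
to the Kullback–Leibler divergence for a flip at $h$.

**Lemma 2.** *Run lines 4–5 of Algorithm 1 on any menu, with any positive weights $w$. The expected regret against each policy in that menu is at most*
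$$\sum_{d\in\mathcal C}\big[2w(d)+Tq(d)/w(d)\big].$$

*Proof.* Let $\ell(d)$ be the sum of $q(\tau)$ over the complete trajectories $\tau$ in the menu that have $Y=0$ and whose last pair in $\mathcal C$ is $d$. The treatments after $d$ are forced on these trajectories, so $\ell(d)\le q(d)$. The loss $1-V^{\boldsymbol\pi}_q$ equals $\langle x,\ell\rangle$ plus a constant.

The regularizer $\mathcal R(x)=-2\sum_dw(d)\sqrt{x(d)}$ has infinite slope at zero, so $x_t>0$. Given the past, $\mathbb E\hat\ell_t=\ell$ and $\mathbb E\hat\ell_t(d)^2\le q(d)/x_t(d)$.

The follow-the-regularized-leader inequality (Lattimore & Szepesvári, 2020, Chapter 28) states that
$$\sum_t\langle x_t-x,\hat\ell_t\rangle\le\mathcal R(x)-\mathcal R(x_1)+\sum_t\big[\langle x_t-x_{t+1},\hat\ell_t\rangle-D_{\mathcal R}(x_{t+1},x_t)\big].$$
Here $D_{\mathcal R}(y,x)=\sum_dw(d)(\sqrt{y(d)}-\sqrt{x(d)})^2/\sqrt{x(d)}$. Using $x-y\le2\sqrt x(\sqrt x-\sqrt y)$ and maximizing a quadratic, each bracket is at most $\sum_dx_t(d)^{3/2}\hat\ell_t(d)^2/w(d)$. Take expectations and use $x_t\le1$. ∎

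## B Proof for Section 3

*Proof of Theorem 1.* Put $M_k=\prod_{i=2}^k|\mathcal S_i|$.

*Step 1. Upper bound.* Fix $s_1$ and suppose that it is visited $n$ times. Apply Lemma 2 to its whole subtree, with $w(d)=\sqrt{n/M_k}$ at stage $k$. There are at most $\nu^{-K}M_k$ pairs at that stage, and their values $q(d)/q(s_1)$ sum to at most $\nu^{-K}$. The regret is thus at most $C\min\{n,\sqrt{nM}\}$.

Run a separate copy for each $s_1$, with the doubling trick. Jensen's inequality gives regret at most $CB_T$.

*Step 2. Compatible environments.* Let $q$ have initial law $P(s_1)$, and suppose $q(h)\ge P(h)$ at every node. We show that $q\in\mathcal Q_P(\infty)$.

Let $U$ be a complete trajectory drawn from $P$. The initial state and the behavior policy follow $U$. At a pair that is a prefix of $U$, the next state also follows $U$. At any other pair $d$, draw $s$ with probability
$$\frac{q(ds)-P(ds)}{q(d)-P(d)}.$$
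The observational law is $P$. By induction, interventional mass $q(d)$ arrives at $d$, of which $P(d)$ still follows $U$. Hence mass $q(ds)$ arrives at $ds$.

*Step 3. An environment with many ties.* At nonterminal pairs of stage $k$, set
$$q(ds)=P(ds)+\frac{q(d)-P(d)}{|\mathcal S_{k+1}|}.$$
Then $q(h)\ge\nu P(s_1)/M$ for every stage-$K$ history below $s_1$. By Step 2, the mean at a terminal pair $(h,a)$ can be chosen freely in
$$\big[\,P(h,a,1)/q(h),\ 1-P(h,a,0)/q(h)\,\big].\tag{5}$$

Fix a first treatment $a^\circ$. At each stage-$K$ history following $a^\circ$, or at every history if $K=1$, give all treatments the common mean
$$1-\max_aP(h,a,0)/q(h)-\nu^2/2.$$
Assumption 1 gives $P(h,a,0)+P(h,b,1)\le(1-\nu^2)P(h)$ for all $a,b$. The common mean therefore lies in every interval (5) at $h$, at distance at least $\nu^2/2$ from its endpoints. Give all remaining terminal means their lower endpoints.

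Suppose $K\ge2$, and condition on $s_1$. Every policy starting with $a^\circ$ has value at least $1-\pi(a^\circ\mid s_1)-\nu^2/2$. Every policy starting with $b\ne a^\circ$ has value at most
$$(1-\nu)\pi(b\mid s_1)\le1-\pi(a^\circ\mid s_1)-\nu^2.$$
So optimal policies start with $a^\circ$.

*Step 4. Conclusion.* The stage-$K$ histories reached by one deterministic optimal policy form a tie set, with $M$ members for each $s_1$. Take $\delta_h=c\min\{1,(Tq(h))^{-1/2}\}$ with $c$ small. Every $q^\sigma$ is then compatible with $P$. Lemma 1 and Equation 4 give regret at least $cB_T$. ∎

## C Proofs for Section 4

Write $\mathcal Q(\varepsilon)=\mathcal Q_P(e^\varepsilon)$. Several lemmas enlarge $\varepsilon$ by a factor $1+\lambda$. Since $\lambda$ is arbitrary, any bounded number of such steps can be performed within one total factor $1+\lambda$.

### C.1 Geometry of the Compatible Set

Equation 1 implies $e^{-\varepsilon}\le\pi(a\mid h,u)/\pi(a\mid h)\le e^\varepsilon$. Multiplying along a node and averaging over $U$ gives, for $q\in\mathcal Q(\varepsilon)$,
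$$e^{-K\varepsilon}\le\frac{q(h)}{p(h)}\le e^{K\varepsilon},\qquad e^{-2K\varepsilon}\le\frac{q(s\mid d)}{p(s\mid d)}\le e^{2K\varepsilon}.\tag{6}$$
Thus $q(h)$, $p(h)$ and $P(h)$ agree up to constant factors, and terminal means lie in $[c,1-c]$. The value of any policy, started at any history, differs by $O(\varepsilon)$ between $q$ and $p$.

Mixing causal models shows that $\mathcal Q(\varepsilon)$ is convex in the coordinates $q(h)$. Since $U$ may determine $S_1$, the subtrees of different initial histories can be chosen independently.

We describe compatible environments by *certificates*. Each history $h$ has a finite set of *labels*, which are positive probability vectors on its treatments. For a node $h$ at stage $k$, let $\mu_h$ be a distribution on the labels $(z_1,\dots,z_{k-1})$ of its preceding histories $h_1,\dots,h_{k-1}$. If $k\le K$, let $\mu_h^+$ be a distribution on $(z_1,\dots,z_k)$, where $z_k$ is the label of $h$. These distributions form a certificate if:

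- **(C1)** $\mu_h^+$ has marginal $\mu_h$, and $\mathbb E_{\mu_h^+}z_k=\pi(\cdot\mid h)$;
- **(C2)** for every pair $d=(h,a)$,
$$\sum_sp(s\mid d)\mu_{ds}(z)=\mu_d(z):=\mu_h^+(z)\frac{z_k(a)}{\pi(a\mid h)}.$$

The certificate *represents*
$$q(h)=p(h)\,\mathbb E_{\mu_h}W_h,\qquad W_h(z)=\prod_{i<k}\frac{\pi(a_i\mid h_i)}{z_i(a_i)}.\tag{7}$$
Let $E_h(\varepsilon)$ be the polytope of probability vectors permitted by Equation 1 at $h$.

**Lemma 3.** *(a) A certificate with labels in $E_h(\varepsilon)$ represents a member of $\mathcal Q(\varepsilon)$.*

*(b) For $\varepsilon>0$, each $q\in\mathcal Q(\varepsilon)$ has a certificate whose labels are the vertices of $E_h((1+\lambda)\varepsilon)$ and whose probabilities are all at least $c$.*

*Proof.* (a) By (C1) and (C2), the numbers $P(h)\mu_h(z)$, $P(h)\mu_h^+(z)$ and $P(d)\mu_d(z)$ are consistent prefix probabilities of a process $(S_1,Z_1,A_1,S_2,Z_2,\dots,Y)$. Its observed law is $P$, and $A_k$ is drawn from the vector $Z_k$.

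Let $U$ be a table of independent draws from all the label and state kernels of this process. Then $U$ and $h$ determine the label at $h$, so Equation 1 holds. Intervening removes the factors $z_i(a_i)$, which gives Equation 7.

(b) The larger polytope has at most $C$ vertices. Let $b$ be their average, and take $e\in E_h(\varepsilon)$. Since $\|e-b\|=O(\varepsilon)$, the vector $e'=e+t(e-b)$ lies in the larger polytope for a small constant $t>0$. Therefore $e=(e'+tb)/(1+t)$ is a mixture that gives each vertex weight at least $c$.

Given $U$ in a causal model for $q$, draw a label independently at each $h$ from such a mixture for $\pi(\cdot\mid h,U)$. Then draw the treatment from the label. This changes neither $P$ nor $q$. The observational posteriors of the labels satisfy (C1), (C2) and Equation 7. Conditional on $U$ and a node, the labels are independent and each value has probability at least $c$. Averaging over $U$ proves the bound. ∎

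The next two lemmas are immediate for $\varepsilon=0$, so their proofs assume $\varepsilon>0$.

**Lemma 4** (Room to move). *Let $q\in\mathcal Q(\varepsilon)$. Suppose $q'$ has the same initial law and $|q'(s\mid d)-q(s\mid d)|\le c\,\varepsilon\,p(s\mid d)$ everywhere. Then $q'\in\mathcal Q((1+\lambda)\varepsilon)$.*

*Proof.* First let $q=p$. At each history, fix a treatment $a_0$, draw an independent fair sign $\sigma$, and put
$$t(a)=c_0\varepsilon\big(\mathbf 1\{a=a_0\}-\pi(a_0\mid h)\big).$$
Then $|t(a)|\ge c_0\nu\varepsilon$. Use the propensity $\pi(a\mid h)(1+\sigma t(a))$, which lies in $E_h(\varepsilon)$ for small $c_0$. Use the state kernel
$$q'(s\mid d)+\sigma\,\frac{p(s\mid d)-q'(s\mid d)}{t(a)},$$
which is nonnegative for small $c$. Averaging over $\sigma$ gives $q'$. Averaging with the weight $1+\sigma t(a)$ gives $p$. Hence $q'\in\mathcal Q(\varepsilon)$.

For general $q$, take the certificates $\mu$ of $q$ and $\mu^0$ of $p$ from Lemma 3(b). Conditions (C1) and (C2) are affine. For a small constant $\beta>0$, the family $(\mu-\beta\mu^0)/(1-\beta)$ is therefore a certificate. It represents some $q_1\in\mathcal Q((1+\lambda)\varepsilon)$, and in the coordinates $q(h)$,
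$$q'=(1-\beta)q_1+\beta\big[p+(q'-q)/\beta\big].$$
For small $c$, the bracket is an environment covered by the first paragraph. Convexity finishes the proof. ∎

**Lemma 5** (Transfer and grafting). *Let $q\in\mathcal Q(\varepsilon)$ and $0<\xi\le c$. The constants below do not depend on $\xi$.*

*(a) Suppose that the kernels $p'$ and propensities $\pi'$ of a full-support law $P'$ are within a factor $1\pm\xi$ of those of $P$. Then the environment with initial law $P'(s_1)$ and kernels $q+p'-p$ belongs to $\mathcal Q_{P'}(e^{(1+\lambda)\varepsilon})$.*

*(b) Let $G$ be a set of children of a nonterminal pair $d$, with $p(G\mid d)\le\xi$. Let $q^g\in\mathcal Q(\varepsilon)$ for each $g\in G$. Some $q'\in\mathcal Q((1+\lambda)\varepsilon)$ has the kernels of $q^g$ below each $g\in G$, has the kernels of $q$ at all other pairs except $d$, and satisfies*
$$\|q'(\cdot\mid d)-q(\cdot\mid d)\|_1\le C\xi\varepsilon.$$

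*Proof.* Take the certificate $\mu$ of $q$ from Lemma 3(b), with slack $\lambda/4$.

*Step 1. Repairing a certificate.* Replace each label $z$ by $z'=z+\pi'-\pi$, and identify the two label sets. In part (b), take $P'=P$. The derivative of the logit changes by a factor $1+O(\xi)$ under this translation. For small $\xi$, the new labels therefore satisfy Equation 1 for $P'$ with bound $(1+\lambda/2)\varepsilon$.

Suppose a distribution $\mu'_h=\mu_h+O(\xi)$ is given. With $\upsilon$ uniform on the labels of $h$, define
$$\mu_h'^+=\mu_h^++(\mu'_h-\mu_h)\otimes\upsilon.$$
The marginal of the last label is unchanged, so (C1) holds for $P'$. For each pair $e=(h,a)$, define $\mu'_e$ as in (C2), and put
$$\mu'_{es}=\mu_{es}+\mu'_e-\sum_{s'}p'(s'\mid e)\mu_{es'}.$$
Then (C2) holds for $P'$. Each new vector sums to one and is within $O(\xi)$ of the old one, so it is nonnegative for small $\xi$. Repeat this down the subtree of $h$.

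Both $W-1$ and $W'-1$ are $O(\varepsilon)$, and $W'-W=O(\xi\varepsilon)$. At every repaired node, the new environment $q''$ therefore satisfies
$$\frac{q''(h)}{p'(h)}-\frac{q(h)}{p(h)}=\langle\mu'_h-\mu_h,W_h-1\rangle+\mathbb E_{\mu'_h}(W'_h-W_h)=O(\xi\varepsilon).\tag{8}$$

*Step 2. Part (a).* Repair the entire tree, starting from the initial histories. By Equations 6 and 8, the kernels of $q''$ differ from $q+p'-p$ by $O(\xi\varepsilon)\,p$. Apply Lemma 3(a), and then Lemma 4 for $P'$.

*Step 3. Part (b).* Take certificates $\mu^g$ of $q^g$, with the same labels as $\mu$. Use $\mu^g$ below each $g\in G$. At each other child of $d$, use
$$\mu'_{ds}=\mu_{ds}+\frac{\sum_{g\in G}p(g\mid d)(\mu_g-\mu^g_g)}{1-p(G\mid d)}=\mu_{ds}+O(\xi).$$
This preserves (C2) at $d$. Repair below these other children, and keep $\mu$ everywhere else.

The resulting environment has the required kernels below $G$ and outside the subtree of $d$. Equations 6 and 8 give the bound at $d$. Below the other children, the kernels have relative error $O(\xi\varepsilon)$, which Lemma 4 removes. ∎

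### C.2 Proof of Proposition 1

If $\varepsilon=0$ and $N=\infty$, then $\phi=0$ and there is nothing to prove. Otherwise, put $\mathcal Q_t=\mathcal Q_P(e^{t\varepsilon},N/t^2)$ and $t_k=1+\lambda(K-k)/K$. The condition $NP_{\min}\ge C$ keeps all terminal means below in $[c,1-c]$.

Let $\Psi(h)$ be the sum of $\phi$ over the members of $\mathcal H(\Gamma,N)$ below $h$. Note that $\phi$ does not increase along a trajectory. We prove the following by backward induction on $k$.

**Claim.** *For every stage-$k$ history $h$ and every history $g$ that is a prefix of $h$, some environment in $\mathcal Q_{t_k}$ has a tie set at $g$ of $\phi$-weight at least $c_k\Psi(h)$.*

We may assume $\Psi(h)>0$.

*Step 1. The history itself carries half the weight.* Suppose that $h$ is undecided and $\phi(h)\ge\Psi(h)/2$. This is the only case when $k=K$.

There are $q_0,q_1\in\mathcal Q_1$ and $a\ne b$ with $(h,a)\in\mathcal T(q_0)$ and $(h,b)\in\mathcal T(q_1)$. The set $\mathcal Q_1$ is a continuous image of the product of a convex set and a box. Join $q_0$ to $q_1$ by a path in it.

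Stop at the first point where some treatment leading from $g$ to $(h,a)$ is not uniquely optimal. Such a point exists because $b$ is optimal at $h$ in $q_1$. By continuity, all these treatments are still optimal there. Hence some history $h'$ between $g$ and $h$ forms a tie set at $g$, and $\phi(h')\ge\phi(h)$.

*Step 2. A few children carry much of the weight.* Otherwise, some pair $d=(h,a)$ satisfies
$$B:=\sum_s\Psi(ds)\ge\nu\Psi(h)/2.$$
An undecided history lies below $d$, so $d\in\mathcal T(q)$ for some $q\in\mathcal Q_1$. Fix a policy $\boldsymbol\pi^*$ that is optimal at every history of $q$. With $H_K$ denoting the stage-$K$ history, define
$$u(s)=\varepsilon+\mathbb E_q^{\boldsymbol\pi^*}[r(H_K)\mid ds],\qquad \bar u=\sum_sp(s\mid d)u(s),\qquad \omega(s)=p(s\mid d)\Big(1+\frac{u(s)}{\bar u}\Big).$$
Then $\sum_s\omega(s)=2$.

Let $\xi$ be a small constant, fixed in Step 4. At most $2/\xi$ children have $\omega(s)>\xi$. If they carry at least half of $B$, one of them has $\Psi(ds)\ge\xi B/4$. The induction hypothesis for that child and the same $g$ proves the claim.

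*Step 3. Many children share the weight.* In the remaining case, the children with $\omega(s)\le\xi$ carry at least $B/2$. Partition them greedily into at most $2/\xi+1$ groups, each of $\omega$-weight at most $2\xi$. Some group $G$ satisfies
$$\sum_{g'\in G}\Psi(g')\ge\xi B/6.$$
For each $g'\in G$, the induction hypothesis gives $q^{g'}\in\mathcal Q_{t_{k+1}}$ with a tie set at $g'$ of weight at least $c_{k+1}\Psi(g')$.

Write $q$ and each $q^{g'}$ as a member of $\mathcal Q(t_{k+1}\varepsilon)$ plus a shift of terminal means. Graft the unshifted environments by Lemma 5(b). Then restore the shifts of $q^{g'}$ below $g'$, and those of $q$ elsewhere.

Finally, below the children of $d$ outside $G$, raise the mean at each terminal pair $(h',a')$ by $c_*(\varepsilon+r(h'))$. By Lemma 4, the resulting environment $q'$ belongs to $\mathcal Q_{t_k}$ for a constant $c_*>0$ independent of $\xi$.

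*Step 4. The ties remain reachable.* Evaluate $\boldsymbol\pi^*$ in $q'$. At a child outside $G$, its value has risen by $c_*u(s)$. At a child in $G$, its value has fallen by at most $Cu(s)$, by Equation 6 and the bounds on the shifts. The kernel at $d$ has changed by $O(\xi\varepsilon)$ in $\ell_1$.

Since $\varepsilon\le\bar u$ and $\sum_{ds\in G}p(s\mid d)u(s)\le2\xi\bar u$, we obtain
$$Q_{q'}(d)-Q_q(d)\ge\big[c\,c_*(1-2\xi)-C\xi\big]\bar u.$$
Choose $\xi$ so that the right side is nonnegative.

Nothing outside the subtree of $d$ has changed. Working upward from $d$, every treatment along $d$ therefore remains optimal. The union of the grafted tie sets is a tie set at $g$, of weight at least $c_{k+1}\xi B/6$. This proves the claim.

Apply the claim with $g=h=s_1$ for each initial history, and combine the resulting subtrees. ∎

### C.3 Proof for the Regret Bounds

We prove both bounds with $N$ included, for use in Appendix D.

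**Lemma 6.** *Suppose $NP_{\min}\ge C$, with $N=\infty$ allowed. Every algorithm has regret at least $c\Psi_T(\Gamma,N)$ for some $P'$ as in Theorem 4(b) and some $q\in\mathcal Q_{P'}(\Gamma^{1+\lambda})$. For $N=\infty$, we have $P'=P$.*

*Proof.* Take $q$ and $F$ from Proposition 1, with slack $\lambda/4$. Write $q$ as $q_0\in\mathcal Q((1+\lambda/4)\varepsilon)$ plus a terminal shift $\zeta$, where $|\zeta|\le(1+\lambda/4)r$. For a small constant $c_1$, put
$$\delta_h=c_1\min\{\varepsilon+r(h),(TP(h))^{-1/2}\}.$$
Split it as $\delta_h=\delta'_h+\delta''_h$, with $0\le\delta'_h\le c_1\varepsilon$ and $0\le\delta''_h\le c_1r(h)$.

Form $q^\sigma$ as in Lemma 1. Define $P^\sigma$ by adding $\zeta$ to the terminal means of $P$, and also adding $\sigma_h\delta''_h$ below $(h,a_h)$. Since $r$ increases along trajectories, the total shift is at most $2r$.

Apply Lemma 4 to the shifts $\sigma_h\delta'_h$, and Lemma 5(a) to the remaining shifts. This gives $q^\sigma\in\mathcal Q_{P^\sigma}(\Gamma^{1+\lambda})$.

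For a flip at $h$, the offline sample contributes divergence at most $CNP(h)(\delta''_h)^2\le Cc_1^2$. It contributes nothing when $N=\infty$. Equation 4 bounds the online contribution by $Cc_1^2$. For small $c_1$, Lemma 1 gives regret at least $c\sum_{h\in F}\phi(h)\ge c\Psi_T(\Gamma,N)$. ∎

**Lemma 7.** *Let $q\in\mathcal Q(\varepsilon)$. Fix a menu $\mathcal T\supseteq\mathcal T(q)$ and a law $\widehat P$ within a factor $2$ of $P$. Suppose either that $\tilde p=p$ and $N=\infty$, or that the $\tilde p(\cdot\mid d)$ are independent empirical laws of $m_d\ge cNP(d)$ draws from $p(\cdot\mid d)$. Then Algorithm 1 has regret at most $C\sum_h\phi(h)$, summed over the branching histories of $\mathcal T$.*

*Proof.* All value functions in this proof are optimized within $\mathcal T$. This leaves $V_q^*$ unchanged.

*Step 1. Offline error.* For a pair $d$, run the recursion for $\tilde Q(d)$ only until the next branching histories, and insert the true values $V_p$ there. The result is unbiased for $Q_p(d)$. Call its variance $v(d)$. Independence across pairs gives
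$$v(d)\le\frac2{m_d}+\sum_sp(s\mid d)^2v(ds),$$
where $v(ds)$ is the variance of the value used at that child. Backward induction yields $v(d)\le C/(Np(d))$.

Put $e(d)=p(d)\,\mathbb E|\tilde Q(d)-Q_p(d)|$. Replacing the inserted values by their estimates gives
$$e(d)\le C\sqrt{p(d)/N}+\sum_g\sum_ae(g,a),$$
where $g$ ranges over the next branching histories after $d$. For a branching history $h$, iteration gives
$$\sum_ae(h,a)\le C\sum_{g\text{ branching, below }h}\sqrt{P(g)/N}.\tag{9}$$

*Step 2. Rare histories.* Consider the policy that uses the retained treatment at rare histories and a $q$-optimal treatment elsewhere. Its loss is the expected sum of the gaps $V_q(h)-Q_q(h,a)$ along its trajectory.

Only rare branching histories contribute. At each of them, Equation 6 bounds the gap by
$$C\varepsilon+2\sum_a|\tilde Q(h,a)-Q_p(h,a)|.$$
Descendants of rare histories are rare, and each history has at most $K$ histories as prefixes. Equation 9 therefore bounds the expected loss over $T$ episodes by
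$$CT\sum_{h\text{ rare, branching}}\big[\varepsilon P(h)+\sqrt{P(h)/N}\big].$$
By the definition of rarity, each history contributes at most $C\phi(h)$.

*Step 3. Other histories.* The comparison policy belongs to the remaining menu. By Lemma 2 and Equation 6, the regret against it is at most $C\sum\sqrt{TP(h)}$, summed over branching histories that are not rare. Each term is at most $C\phi(h)$. ∎

*Proof of Theorem 2.* Lemma 7 with $N=\infty$ gives the upper bound. For the lower bound, apply Lemma 6 at $\Gamma^{1-\lambda}$ and use $(1-\lambda)(1+\lambda)\le1$. ∎

### C.4 Proofs of Proposition 2 and Theorem 3

*Proof of Proposition 2.* Put $\theta=(\Gamma-1)/(\Gamma+1)$. Let $P$ have one initial state, binary treatments with propensity $1/2$, a uniform $S_2$, and terminal means
$$\tfrac12+\theta\big(3a_1+\tfrac32a_2\big).$$

*Step 1. No history is undecided.* In a compatible model, write the propensities along $d=(h,a)$ as $(1+\delta_1)/2$ and $(1+\delta_2^a)/2$. These are functions of $U$ with $|\delta_1|,|\delta_2^a|\le\theta$ and $\delta_2^0=-\delta_2^1$.

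The ratio $q/p$ on trajectories lies between $(1+\theta)^{-2}$ and $(1-\theta)^{-2}$. Every policy value therefore moves by at most $\theta+O(\theta^2)$, so $a_1=1$ is uniquely optimal.

Put $W=[(1+\delta_1)(1+\delta_2^a)]^{-1}$. With expectations under the observational model, $q(1\mid d)=\mathbb E[WY\mid d]/\mathbb E[W\mid d]$. Expanding gives
$$|q(1\mid h,a)-p(1\mid h,a)|\le\tfrac12\mathbb E\big[|\delta_1+\delta_2^a|\,\big|\,h\big]+O(\theta^2).$$
Since $|x+y|+|x-y|=2\max\{|x|,|y|\}$, the two errors sum to at most $\theta+O(\theta^2)$. So $a_2=1$ is also uniquely optimal, and $R_T(P,\Gamma)=0$.

*Step 2. The separate ranges overlap.* Fix $a$, and let $U$ be a fair sign. Assign $a_1=1$ and $a_2=a$, each with probability $(1+0.9\theta U)/2$. Let $S_2$ be independent and uniform, and take $Y=(1\pm U)/2$.

This model has $\log\Gamma$ parameter $1.8\theta+O(\theta^2)$, whereas $\varepsilon\ge2\theta$. Its observational conditional probabilities are within $O(\theta)$ of those of $P$. At $(1,s,a)$, the interventional and observational means differ by $0.9\theta+O(\theta^2)$, in either chosen direction.

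For small $\theta$, Lemma 5(a) transfers these differences to $P$. Thus each terminal mean following $a_1=1$ can move by at least $0.85\theta$ in either direction.

*Step 3. Conclusion.* The interval class contains an environment with all means following $a_1=1$ equal to $\frac12+3.75\theta$, and all other kernels equal to $p$. Each of these means can move by $0.1\theta$ within its range. The $m$ histories following $a_1=1$ form a tie set. Apply Lemma 1 with $\delta_h=c\min\{\theta,\sqrt{m/T}\}$. ∎

*Proof of Theorem 3.* Choose treatments uniformly for $\lceil\log^2T\rceil$ episodes. Let $\mathcal B$ be the set of environments with the given initial law whose kernel entries are within $(\log T)^{-1/4}$ of the empirical ones. For the remaining episodes, run an algorithm whose worst-case $T$-episode regret on $\mathcal B$ is within $1$ of the minimum.

Fix $P$ and $\Gamma$. By Equation 6, each pair is visited in the first phase with probability bounded below uniformly over $q\in\mathcal Q_P(\Gamma)$. Hoeffding's inequality gives, for large $T$,
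$$\Pr(q\notin\mathcal B)\le\exp(-c'\log^{3/2}T)\le1/T,$$
where $c'>0$ depends on $P$ and $\Gamma$.

If $q\in\mathcal B$ and $T$ is large, Lemma 4 gives $\mathcal B\subseteq\mathcal Q_P(\Gamma^{1+\lambda})$. The second phase then costs at most $R_T(P,\Gamma^{1+\lambda})+1$. The first phase and the failure event cost at most $\log^2T+2$. ∎

## D Proof for Section 5

*Proof of Theorem 4.* Part (b) is Lemma 6 applied at $\Gamma^{1-\lambda}$. We prove part (a).

*Step 1. Concentration.* For a proportion $\hat a$ from $n$ Bernoulli trials with mean $a$,
$$\Pr\big(|\sqrt{\hat a}-\sqrt a|>t\big)\le2e^{-nt^2}.$$
This follows from Chernoff's bound, since relative entropy dominates squared Hellinger distance.

Each half of the sample has at least $N/3$ trajectories. By a union bound, each half has empirical frequencies within $\sqrt{3L/N}$ of $P$ on the square-root scale, except with probability $1/T$. The two failure events cost at most $2$ in regret.

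Outside these events, $P\in\mathcal P$, so $\mathcal T(q)\subseteq\widehat{\mathcal T}$. Every $P'\in\mathcal P$ satisfies
$$P'(w)/P(w)=1+O(\rho(w)),\qquad\rho(w)=\sqrt{L/(NP(w))}.\tag{10}$$
Since $P(w)\ge\nu^2P_{\min}$, the sample size condition makes every $\rho(w)$ smaller than any prescribed constant. In particular, $\widehat P$ is within a factor $2$ of $P$, each $m_d\ge cNP(d)$, and the required transitions are available.

*Step 2. Size of the estimated menu.* Take $P'\in\mathcal P$ and $q'\in\mathcal Q_{P'}(\Gamma)$. By Lemma 5(a), the kernels $q_0=q'+p-p'$ define a member of $\mathcal Q_P(\Gamma^{1+\lambda})$. For each noninitial history $ds$, put
$$\Delta(ds)=\Big(\frac{q'(s\mid d)}{q_0(s\mid d)}-1\Big)V_{q'}(ds)=O(\rho(ds)).$$
Let $\Sigma(d)$ be the sum of $\Delta$ over the noninitial histories along $d$.

Let $q''$ have the initial law and nonterminal kernels of $q_0$, and terminal means $q'(1\mid d)+\Sigma(d)$. Because
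$$\sum_sq_0(s\mid d)\big[V_{q'}(ds)+\Delta(ds)\big]=Q_{q'}(d),$$
backward induction gives $Q_{q''}(d)=Q_{q'}(d)+\Sigma(d)$. The added term is the same for all treatments at a history. Hence $\mathcal T(q'')=\mathcal T(q')$.

By Equation 10, the terminal means of $q''$ and $q_0$ differ by $O(\rho(h))$ at $(h,a)$. They therefore remain in $[0,1]$, and $q''\in\mathcal Q_P(\Gamma^{1+\lambda},cN/L)$. We conclude that
$$\widehat{\mathcal T}\subseteq\mathcal T(\Gamma^{1+\lambda},cN/L).$$

*Step 3. Conclusion.* Condition on a first half for which concentration holds. The second half can be generated from independent lists of draws from $p(\cdot\mid d)$, one list per pair, consumed in order. Whenever enough transitions are available, $\tilde p$ uses the first $m_d$ entries of each list.

Lemma 7 applies to these entries. Regret is nonnegative, so its bound also holds after restricting to the event that the second half concentrates. By Step 2, every branching history of $\widehat{\mathcal T}$ lies in $\mathcal H(\Gamma^{1+\lambda},cN/L)$. Finally, $\phi$ is nondecreasing in $\Gamma$ and nonincreasing in $N$. Adding the cost of the failure events proves part (a). ∎
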